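# Which Features Does the Central Path of the $L_{1/2}$-SVM Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_{1/2}$-SVM can be solved by a logarithmic barrier method, but it has many local minimizers, and convergence theory does not say which features the method keeps. We study this question for $n$ samples and $m\gg n$ features, all but a fixed number of which are Gaussian noise. The outcome depends on the balance parameter $C$ through $C/\sqrt m$. For $m^{1/2}n^{-3/2}\ll C\ll m^{1/2}(n\log m)^{-3/4}$, every central path ends with exactly the relevant features, and so does a safeguarded interior point algorithm. Below this window the algorithm selects nothing, and above it the algorithm selects at least a constant times $n/\log m$ irrelevant features. We find the exact constant of the lower threshold. For fixed $C$, the barrier recovers the relevant features when $(n\log n)^{3/2}\ll m\ll n^3$, although every global minimizer fails to do so.

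## 1. Introduction

In gene expression analysis and similar classification tasks, features far outnumber samples and few of them are informative. A support vector machine (SVM) with the penalty $\sum_j|w_j|^{1/2}$ selects features while it is trained. Yao et al. [1] rewrote this $L_{1/2}$-SVM with the smooth constraints $t_j^2\ge\pm w_j$ and applied an interior point method, whose limit points are KKT or Fritz John points. Stationarity, however, says little about selection. The penalty has infinite slope at zero, so the best classifier on *any* prescribed set of features is a local minimizer. We ask which set the barrier chooses.

Earlier results form three groups. The first bounds the work that interior point methods need to reach approximately stationary points of $L_p$ and other nonconvex problems [2–4]. It does not identify the point reached.

The second group studies global minimizers. The oracle property of the $L_p$ penalty in regression is established in [5, 6] with fewer features than samples. With more features, [6] uses a marginal estimator instead.

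The third group, which is closest to our work, gives statistical guarantees for computed solutions. These are known for SCAD-type penalties [7, 8], including the SVM initialized at an $L_1$ solution [9, 10]. They use a finite slope at zero and do not cover $|w|^{1/2}$. Continuation in a smoothing parameter has been analyzed for other penalties in compressed sensing [11, 12]. We know of no selection theorem for a nonconvex barrier path.

We make two contributions. First, we find a window of values of $C$ in which every central path selects exactly the relevant features. The window is nonempty for dimensions up to $\log m=o(n)$, and it always contains values at which global minimization fails. Second, we give an interior point algorithm that succeeds in this window and fails on both sides of it.

The reason is that the barrier penalizes small weights quadratically, so the irrelevant features jointly act as slack variables and damp the multipliers. A similar ridge effect of random features is known in regression [13]. We also use the leave-one-out technique, as in [14], and a barrier version of the lower bound on nonzero weights in [15].

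Section 2 describes the central path. Section 3 presents the algorithm and the theorems, Section 4 works out an example, and Section 5 concludes. Proofs are in the appendices.

## 2. The Central Path of the $L_{1/2}$-SVM

*2.1. The Barrier Problem.* Let $(x_i,y_i)\in R^m\times\{-1,1\}$, $i=1,\dots,n$, be the training data. Let $A$ have entries $y_ix_{ij}$ and columns $a_j$, and let $M=Aw+by$ be the vector of margins. The $L_{1/2}$-SVM minimizes

$$\phi(w,b)=\sum_j|w_j|^{1/2}+CH(w,b),\qquad H(w,b)=\sum_i(1-M_i)_+.\tag{1}$$

The barrier function of [1] is

$$\Phi_\mu=\sum_j\left[t_j-\mu\log(t_j^4-w_j^2)-\mu\log t_j\right]+\sum_i\left[C\xi_i-\mu\log\xi_i-\mu\log(M_i+\xi_i-1)\right].\tag{2}$$

It is called convex in [1], but its domain is not convex, so the central path needs a definition.

A *central point* is a stationary point of $\Phi_\mu$, together with its parameter $\mu>0$. A *central path* is a continuous curve of central points with $\mu\to\infty$ at its start and $\mu\to0$ at its end. The parameter $\mu$ need not be monotone along the curve. An *end point* is a limit point of $(w,b)$ at the end.

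**Theorem 1.** *If both classes occur in the data, then a central path exists, and every central path has an end point.*

The proof is in Appendix A.

*2.2. Elimination of the Auxiliary Variables.* Put $u=w_j/\mu^2$ and $\tau=t_j/\mu$. The function (2) has a unique stationary point in $t_j$, which is its minimizer. It is given by $u^2=\tau^4(\tau-5)/(\tau-1)$ with $\tau\ge5$. Up to a constant, the minimum is $\mu\Psi(u)$, where

$$\Psi(u)=\tau-5-\log\frac{4\tau^5}{5^5(\tau-1)},\qquad F(u):=\Psi'(u)=\frac{u(\tau-1)}{2\tau^4}.\tag{3}$$

Consequently,

$$uF=\frac{\tau-5}{2},\qquad F^2=\frac{(\tau-1)(\tau-5)}{4\tau^4},\qquad |u|F^2=\frac14\Big(1-\frac5\tau\Big)^{3/2}\Big(1-\frac1\tau\Big)^{1/2}.\tag{4}$$

The ratio $u/F$ increases with $|u|$ from $\kappa=625/2$. For $u>0$, the function $F$ increases to a nondegenerate maximum $F_*\approx0.03587$ and then decreases. The maximum is at $u_*\approx37.66$, where $\tau=(9+\sqrt{41})/2$.

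We call feature $j$ *dormant* if $|w_j|\le u_*\mu^2$ and *active* otherwise. By (3) and (4),

$$0\le\Psi\le\min\{2uF,|u|^{1/2}\},\qquad |u|F^2\le\tfrac14,\qquad |u|F^2\ge\tfrac1{21}\ \text{ if }|u|\ge u_*.\tag{5}$$

Minimization over $\xi_i$ gives, up to a constant, the convex loss

$$h_\mu(M_i)=\max_{0<\alpha<C}\Big\{\alpha(1-M_i)+\mu\log\frac{4\alpha(C-\alpha)}{C^2}\Big\}.$$

The logarithm is nonpositive. Taking $\alpha$ at distance $C/(2+C|1-M_i|/\mu)$ from $0$ or $C$, we obtain

$$0\le C(1-M_i)_+-h_\mu(M_i)\le\mu+\mu\log\big(1+C|1-M_i|/\mu\big).\tag{6}$$

Central points are therefore the stationary points of

$$G_\mu(w,b)=\sum_j\mu\Psi(w_j/\mu^2)+\sum_ih_\mu(M_i).\tag{7}$$

## 3. An Interior Point Method and the Features It Selects

*3.1. The Algorithm.* A central path may turn back in $\mu$, and an algorithm must then jump. We handle this by keeping the penalty of each feature convex until stationarity forces that feature to become active.

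Let $\tilde F=F$ on $[-u_*,u_*]$ and $\tilde F(u)=uF_*/u_*$ elsewhere. Then $\tilde\Psi(u)=\int_0^u\tilde F$ is strictly convex, and $\Psi\le\tilde\Psi\le u^2/(2\kappa)$. For a set $J$ of features, define $G_\mu^J$ by replacing $\Psi$ with $\tilde\Psi$ in (7) for all $j\notin J$.

**Algorithm 2.**

*Step 0.* Fix $\beta\in(0,1)$. Set $\mu=1$, $J=\emptyset$, and $(w,b)=0$.

*Step 1.* Replace $(w,b)$ by any stationary point of $G_\mu^J$ at which $G_\mu^J$ is no larger.

*Step 2.* If some features outside $J$ are active, add them to $J$ and go to Step 1.

*Step 3.* Record $(w,b)$, replace $\mu$ by $\beta\mu$, and go to Step 1.

Step 1 requires only local descent on a coercive $C^1$ function. Every recorded point is a central point of (2). An *output* is a limit point of the recorded sequence, which is bounded by Appendix A.

*3.2. The Data Model.* The samples are independent and identically distributed. Our model is patterned on the artificial data of [1]. The relevant features are $S=\{1,\dots,s\}$, and the others form the set $N$.

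- **(H1)** The law of $(x_S,y)$ is fixed, $\Pr(y=1)=1/2$, and $E\|x_S\|^2<\infty$. The risk $R(\theta)=E(1-y(w_S^Tx_S+b))_+$, where $\theta=(w_S,b)$, has a unique minimizer $\theta^*$, and $w_j^*\ne0$ for all $j\in S$.
- **(H2)** The features in $N$ are independent standard normal variables, independent of $(x_S,y)$.
- **(H3)** As $n\to\infty$, we have $m\ge n^{1+\epsilon_0}$, $\log m=o(n)$, and $C\ge n^{-1/2+\epsilon_0}$ for some fixed $\epsilon_0>0$.

Put $\delta_j=E(yx_j)$ and $\delta=\max_{j\in S}|\delta_j|$. We have $\delta>0$, since otherwise $R\ge1=R(0)$. Define

$$C_0=(\kappa F_*^3)^{1/2}\frac{\sqrt m}{(n\delta)^{3/2}}\approx0.1201\frac{\sqrt m}{(n\delta)^{3/2}},\qquad C_1=\frac{\sqrt m}{(n\log m)^{3/4}}.\tag{8}$$

By (H3), $C_1/C_0\to\infty$.

*3.3. Main Results.* Assume (H1)–(H3) and fix $\epsilon\in(0,1)$. Each conclusion below holds with probability tending to one. The positive constants $c_0,c_1,K_0$ depend only on the law of $(x_S,y)$ and on $\epsilon_0$. The proofs are in Appendix C.

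**Theorem 3.** *Let $C\le(1-\epsilon)C_0$. For each $\mu>0$ there is exactly one central point at which all features are dormant. These points form a smooth central path of strict local minimizers, and its end points have $w=0$. Algorithm 2 follows this path. If $m/n^4\to\infty$, every central path lies on it.*

**Theorem 4.** *Let $(1+\epsilon)C_0\le C\le c_1C_1$.*

*(i) Every end point of every central path satisfies $\emptyset\ne\operatorname{supp}w\subseteq S$.*

*(ii) If $C/C_0\to\infty$, then every end point of every central path, and every output of Algorithm 2, satisfies $\operatorname{supp}w=S$ and $\|(w_S,b)-\theta^*\|\le\epsilon$.*

**Theorem 5.** *(i) If $C/C_1\to\infty$, every output of Algorithm 2 uses more than $c_0n/\log m$ irrelevant features. Every central path passes through a point at which that many irrelevant features are active.*

*(ii) If $C\ge K_0n^{-1/4}$, every global minimizer of (1) uses more than $c_0n/\log m$ irrelevant features.*

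## 4. An Example with Artificial Data

Take one relevant feature $x_1=y(1+\zeta)$, with $\zeta$ standard normal and independent of $y$. Then (H1) holds with $\delta=1$. Table 1 lists the consequences of the theorems for $C=1$ and $m=n^a$.

TABLE 1: Selected features as $n\to\infty$.

| Dimension | Algorithm 2 | Global minimizer |
|---|---|---|
| $1<a\le3/2$ | $\Omega(n/\log n)$ irrelevant features | $\Omega(n/\log n)$ irrelevant features |
| $3/2<a<3$ | exactly $x_1$ | $\Omega(n/\log n)$ irrelevant features |
| $a>3$ | none | $\Omega(n/\log n)$ irrelevant features |

Thus appending noise features can turn a wrong selection into the right one. Appending too many makes the dormant path appear, at $m\approx69.3\,n^3$.

For general data satisfying our assumptions, the choice $C=n^{-1}\sqrt{m/\log m}$ meets the conditions of Theorem 4(ii) and needs no knowledge of the distribution. When $m\gg n^{5/2}$, Theorem 5(ii) applies throughout the window.

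## 5. Conclusions

In high dimension, the barrier changes the effective balance parameter of the $L_{1/2}$-SVM by a factor of order $\sqrt m$, and it can select the right features when the global optimum does not.

Several points remain open. We have not found the constant of the upper threshold or the end points of arbitrary central paths above it. Below $C_0$, other central paths are excluded only for $m\gg n^4$. Our results concern exact central points and Algorithm 2, and do not cover the inexact Newton iterates of [1].

## Appendix

## A. Properties of the Barrier Problem

Let $g=\tilde F^{-1}$. By Section 2.2, $g$ is odd, its difference quotients are at least $\kappa$, and $g(x)/x\to\kappa$ as $x\to0$. The maximum of $F$ is nondegenerate, so for an absolute constant $K$,

$$|g(x)-g(x')|\le\begin{cases}K|x-x'|&\text{if }|x'|\le F_*/2,\\ K(|x-x'|+|x-x'|^{1/2})&\text{always.}\end{cases}\tag{A.1}$$

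Put $\Gamma_\mu(a)=1+\mu/a-\mu/(C-a)$, applied to vectors coordinatewise. At a stationary point of $G_\mu^J$, write

$$\alpha_i=-h_\mu'(M_i)\in(0,C),\qquad v=\mu\alpha,\qquad u=w/\mu^2,\qquad f=A^Tv.$$

Stationarity means that

$$M=\Gamma_\mu(\alpha),\qquad y^T\alpha=0,\qquad f_j=F(u_j)\ \ (j\in J),\qquad u_j=g(f_j)\ \ (j\notin J).$$

Central points correspond to $J=\{1,\dots,m\}$. In all cases $u_jf_j\ge\kappa f_j^2$.

Set $\xi_i=\mu/(C-\alpha_i)\ge(1-M_i)_+$ and $P=\mu\sum_ju_jf_j=\alpha^TM$. Summing the relations $\alpha_i(M_i+\xi_i-1)=\mu$ and $(C-\alpha_i)\xi_i=\mu$ gives

$$CH+P\le C\sum_i\xi_i+P=\mathbf 1^T\alpha+2n\mu.\tag{A.2}$$

*A.1. Proof of Theorem 1*

*Proof.* By (A.2) and (4), $t$, $w$, and $\xi$ are bounded over central points with bounded $\mu$. So is $b$, because $M_i>1-\xi_i$ in both classes.

By (3) and (6), $G_\mu$ is coercive. The gradient of a coercive $C^1$ function with bounded critical set has degree one on large balls [16]. The Leray–Schauder continuation theorem therefore gives, for each $k$, a connected set of central points joining $\mu=1/k$ to $\mu=k$.

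The central points form a semialgebraic set, which has finitely many components, each path connected [17]. One component thus projects onto $(0,\infty)$. A semialgebraic section of this projection is continuous for all small and all large $\mu$. Joining these two pieces within the component gives a central path. End points exist by boundedness. □

## B. Estimates for the Irrelevant Features

From now on, $c$ and $K$ denote positive constants that may change from line to line, and $n$ is large. Write

$$L=\log m,\qquad\sigma=mC\mu^3,\qquad\nu=\mu/C,\qquad Z=[A_S,\ y],\qquad R_n(\theta)=\frac1n\sum_i(1-(Z\theta)_i)_+.$$

The matrix $A_N$ is standard Gaussian and independent of $Z$. By (H3), $nL^3/m\to0$.

**Lemma B.1.** *There is $c_0>0$ such that the following hold with probability tending to one.*

*(a) $\|Z\|\le K\sqrt n$, $Z^T\mathbf 1/n=(\delta_1,\dots,\delta_s,0)^T+o(1)$, and $\|A_NA_N^T/m-I_n\|=o(1)$. Also $\|A_I\|^2\le K(n+|I|L)$ for all $I\subseteq N$. In particular, $\|a_j\|\le K\sqrt n$ for all $j$.*

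*(b) If $w_N$ has at most $c_0n/L$ nonzero entries, then $M_i\le-c_0\|(w,b)\|$ for at least $c_0n$ indices $i$. In particular, $H(w,b)\ge c_0n$.*

*(c) $\|A_N^Tv\|_\infty\ge c\sqrt L\|v\|$ for all $v\in R^n$.*

*(d) For fixed $r>0$ there is a constant $\gamma>0$ such that $R_n(\theta)\ge R_n(\theta^*)+\gamma$ whenever $\|\theta-\theta^*\|\ge r$.*

*Proof.* (a) The singular values of a $k\times l$ standard Gaussian matrix with $k\le l$ lie within $\sqrt k+t$ of $\sqrt l$, except with probability $2e^{-t^2/2}$ [18]. Combine this with a union bound over $I$ and the law of large numbers.

(b) Let $z^T$ be a row of $Z$. No $\theta\ne0$ has $z^T\theta\ge0$ almost surely, since $\theta^*+\theta$ would also minimize $R$. A margin has the law of $z^T\theta+\|w_N\|\zeta$ with an independent standard normal $\zeta$. Hence it is negative with positive probability unless $(w,b)=0$. Fatou's lemma and compactness of the unit sphere of $R^{s+2}$ give $\Pr(M_i\le-c\|(w,b)\|)\ge2c$ for some $c>0$.

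For a fixed set of $k$ irrelevant features, the Vapnik–Chervonenkis inequality says that all empirical frequencies of half-spaces are accurate to within $c$, except with probability $8(n+1)^{k+s+2}e^{-nc^2/32}$. Sum over the at most $m^k$ sets, with $k=\lfloor c_0n/L\rfloor$ and $c_0$ small.

(c) For a fixed unit vector $v$, $\Pr(\|A_N^Tv\|_\infty\le c\sqrt L)\le\exp(-m^{1-c^2})$. For small $c$, take a union bound over a $1/n$-net of size at most $(3n)^n$. Passing to the whole sphere costs $K/\sqrt n$ by (a).

(d) The convex functions $R_n$ converge to $R$ uniformly on compact sets. This proves the claim on the sphere of radius $r$, and convexity extends it outward. □

We work on these events. At a stationary point of any $G_\mu^J$, (A.2) gives

$$m\|v\|^2\le\kappa\|f\|^2\le\sum_ju_jf_j\le\sqrt n\|v\|/\mu^2+2n.$$

Also $\|v\|\le C\mu\sqrt n$, and $\min\{C\mu,1/(m\mu^2)\}\le(C^2/m)^{1/3}$. It follows that

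$$\|v\|\le K\sqrt n\big((C^2/m)^{1/3}+m^{-1/2}\big),\qquad\mu\|f\|^2\le K\sigma Cn,\tag{B.1}$$

$$\|v\|\le K\sqrt{n/m}\quad\text{and}\quad\sum_ju_jf_j\le3n\qquad\text{if }\mu\ge1.\tag{B.2}$$

If $u_j=g(f_j)$ for all $j$ in a set $I$, then

$$\|A_Iw_I\|\le K\mu^2m\|v\|\le K\sigma\sqrt n.\tag{B.3}$$

For $I\subseteq N$ and $q\in R^n$, let $T^I(q)$ be the solution $\alpha\in(0,C)^n$ of

$$\Gamma_\mu(\alpha)-\mu^2A_Ig(\mu A_I^T\alpha)=q.$$

It exists and is unique, because the left side is the gradient of a strictly concave function that tends to $-\infty$ at the boundary. If $I$ omits at most one element of $N$, then $\kappa A_IA_I^T\succeq mI_n$, and therefore

$$(q-q')^T\big(T^I(q')-T^I(q)\big)\ge m\mu^3\|T^I(q)-T^I(q')\|^2.\tag{B.4}$$

In particular, $T^I$ is $(m\mu^3)^{-1}$-Lipschitz.

**Lemma B.2.** *Let $C\le\sqrt m$. With probability tending to one, for all $\mu\in[m^{-3},n]$ and $\|\theta\|\le m^5$, the vector $v=\mu T^N(Z\theta)$ satisfies*

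$$\|A_N^Tv\|_\infty\le K\sqrt L\|v\|+1/m.$$

*Proof.* Fix $\mu$, $\theta$, and $j\in N$. Put $\alpha=T^N(Z\theta)$, $f_j=\mu a_j^T\alpha$, and $\alpha'=T^{N\setminus\{j\}}(Z\theta)$. Then

$$\alpha=T^{N\setminus\{j\}}\big(Z\theta+\mu^2g(f_j)a_j\big).$$

By (B.4), $g(f_j)a_j^T(\alpha'-\alpha)\ge0$, so $|a_j^T\alpha|\le|a_j^T\alpha'|$. The Lipschitz bound gives $\|\alpha-\alpha'\|\le K(n/m)\|\alpha\|$. Since $\alpha'$ is independent of $a_j$, we have $|a_j^T\alpha'|\le B\sqrt L\|\alpha'\|$, except with probability $2m^{-B^2/2}$.

To make this uniform, write the equation for $\alpha$ as

$$\frac1\alpha-\frac1{C-\alpha}=\frac{Z\theta-\mathbf 1}{\mu}+\mu A_Ng(\mu A_N^T\alpha).$$

The right side minus the left side is strongly monotone in $\alpha$, with modulus $m\mu^2\ge m^{-5}$. By (A.1), the right side is $\frac12$-Hölder in $(\mu,\theta)$ with constant $m^K$, uniformly in $\alpha\in(0,C)^n$. Hence the solution is also $\frac12$-Hölder with constant $m^K$. It suffices to check a fixed net of $m^{K}$ pairs $(\mu,\theta)$. A union bound over the net and over $j$, with $B$ large, completes the proof. □

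Call a stationary point *clean* if $u_j=g(f_j)$ for all $j\in N$. For a central point, this means that every irrelevant feature is dormant.

**Lemma B.3.** *There is $c_1\in(0,1]$ such that the following holds for $C\le c_1C_1$. Every clean stationary point with $\mu\le n$ satisfies $\|\theta\|\le K(1+\nu+\sigma)$ and $\|f_N\|_\infty\le F_*/2$. If also $\|v\|=O(n^{-1/2})$, then, uniformly,*

$$\|A_Nw_N-\kappa m\mu^3\alpha\|=o(m\mu^3\|\alpha\|).\tag{B.5}$$

*Proof.* By Lemma B.1(b), (B.3), and (A.2),

$$c_0^2\|\theta\|\le R_n(\theta)\le H/n+K\sigma\le1+2\nu+K\sigma.$$

Thus $\|\theta\|\le m^5$. Since $\alpha=T^N(Z\theta)$, Lemma B.2 gives $\|f_N\|_\infty\le K\sqrt L\|v\|+1/m$ for $\mu\ge m^{-3}$. For smaller $\mu$ the same bound holds, because $|f_j|\le K\mu Cn\le1/m$.

By (B.1), the bound is at most $K(C/C_1)^{2/3}+o(1)$, which is below $F_*/2$ for small $c_1$. If $\|v\|=O(n^{-1/2})$, the bound is $o(1)$. Then $g(f_j)=(\kappa+o(1))f_j$ for $j\in N$, and (B.5) follows from Lemma B.1(a). □

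**Lemma B.4.** *If $C\le c_1C_1$, every central point with $\mu=n$ is clean.*

*Proof.* Put $d=u_N-g(f_N)$. Then $d_j\ne0$ exactly when $j$ is active, and in that case $d_j$ has the sign of $f_j$. Let $I=\operatorname{supp}d$ and $k=|I|$.

We first bound $k$. By (5) and (B.2), $\sum_{j\in I}|f_j|^{-1}\le63n$. Hölder's inequality gives

$$k^3\le\Big(\sum_{j\in I}|f_j|^{-1}\Big)^2\sum_{j\in I}f_j^2\le K\frac{n^3(n+kL)}m.$$

Since $nL^3/m\to0$, we get $k=o(n/L)$.

Next we compare with the point obtained by deleting $d$. Put $q=Z\theta+\mu^2A_Nd$, so that $\alpha=T^N(q)$. By (B.2), $\alpha_i\le C/2$, and hence $M_i\ge-2\mu/C\ge-2\mu^2$. Also $\|M-q\|\le K\mu^2\sqrt{mn}$. Lemma B.1(b), applied to the margins $q$, yields

$$\|(\theta,\mu^2d)\|\le K\mu^2\sqrt m.$$

Let $\bar\alpha=T^N(Z\theta)$, $\bar v=\mu\bar\alpha$, $\bar f=A_N^T\bar v$, and $\bar M=\Gamma_\mu(\bar\alpha)$. Then $\|v-\bar v\|\le\|A_Nd\|/m\le K\sqrt{n/m}$. Therefore $\bar\alpha_i\le C/2$, and Lemma B.2 gives

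$$\|\bar f\|_\infty\le\eta:=K\sqrt{nL/m}.$$

Both $M$ and $\bar M$ have norm at most $K\mu^2\sqrt{mn}$. Moreover, $\mu^2/v_i\le|M_i|+2\mu^2$, and likewise for $\bar v_i$. Thus $v_i,\bar v_i\ge c/\sqrt m$ for all but $c_0n/2$ indices. At these indices,

$$|M_i-\bar M_i|\le2\mu^2\frac{|v_i-\bar v_i|}{v_i\bar v_i}\le K\mu^2m|v_i-\bar v_i|.$$

Now use the identity

$$A_Nd=\mu^{-2}(M-\bar M)-A_N\big(g(f_N)-g(\bar f)\big).$$

By (A.1), the last term has norm at most $Km\|v-\bar v\|$. By Lemma B.1(b), $|(A_Nd)_i|\ge c_0\|d\|$ for at least $c_0n$ indices. Restricting to the indices where both estimates hold, we obtain $\sqrt n\|d\|\le Km\|v-\bar v\|$. With (B.4), this gives

$$c\frac nm\|d\|^2\le m\|v-\bar v\|^2\le d^T(\bar f-f_N)\le\sum_{j\in I}|d_j|(\eta-|f_j|).$$

If $j\in I$ and $|f_j|<\eta$, then $|d_j|\ge1/(21\eta^2)-u_*\ge c/\eta^2$. The right side is therefore at most $K\eta^3\|d\|^2$. Since $\eta^3=o(n/m)$, we conclude that $d=0$. □

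**Lemma B.5.** *If $C\le c_1C_1$, every central path is clean after its last visit to $\mu=n$, and every point recorded by Algorithm 2 is clean. All end points and outputs have $w_N=0$.*

*Proof.* Among central points with $\mu\le n$, the clean ones form a closed set, which is also open by Lemma B.3. Lemma B.4 now gives the claim for paths.

In Algorithm 2, if $J\subseteq S$, then Step 1 returns a clean point. By Lemma B.3, Step 2 preserves $J\subseteq S$. Finally, dormant weights satisfy $|w_j|\le u_*\mu^2\to0$. □

## C. Analysis of the Selected Features

We first show that the late iterations of the algorithm cannot raise the loss by much.

**Lemma C.1.** *Suppose that $(w,b)$ is recorded at a value of $\mu$ with $\sigma\le1$ and $\nu\le1/2$. Then every output $(\hat w,\hat b)$ satisfies*

$$\frac{H(\hat w,\hat b)}n\le\frac{G_\mu(w,b)}{Cn}+K\Big(\sigma^{1/4}+\nu\log\frac{Cn}\nu\Big).$$

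*Proof.* Enlarging $J$ cannot increase $G_\mu^J$, and $G_\mu^J=G_\mu$ at recorded points. So the next recorded value is at most $G_{\beta\mu}^J(w,b)$. We bound $G_{\beta\mu}^J(w,b)-G_\mu(w,b)$ term by term. By (A.2), $P\le2Cn$ and $H\le2n$.

A dormant feature contributes at most $K\mu u_j^2\le K\mu f_j^2$. By (B.1), these terms sum to at most $K\sigma Cn$.

For an active feature, (4) gives $u_jf_j\asymp\tau_j$ and $f_j^2\asymp\tau_j^{-2}$, and we have $|w_j|^{1/2}\le\mu\tau_j$. By (3) and (5), its contribution is at most

$$|w_j|^{1/2}-\mu\Psi(u_j)\le K\mu\tau_j^{1/4}\le K(\mu u_jf_j)^{3/4}(\mu f_j^2)^{1/4}.$$

By Hölder's inequality, these terms sum to at most $KCn\sigma^{1/4}$.

The active weights have $L_1$ norm at most $KP^2$, so (B.3) gives $\|Aw\|_\infty\le K\sqrt n(P^2+1)$. Since $H\le2n$ and both classes occur, $|b|\le2n+\|Aw\|_\infty$. Thus $|M_i|\le(Cn)^K$. By (6), the loss terms contribute at most $Kn\mu\log(Cn/\nu)$.

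Sum these bounds over $\mu,\beta\mu,\beta^2\mu,\dots$. Then pass to the limit, using $\Psi\ge0$ and (6). □

*C.1. Proof of Theorem 3*

*Proof.* The hypothesis and (H3) imply $m/n^2\to\infty$ and $C\le c_1C_1$. The function $G_\mu^\emptyset$ is strictly convex and coercive. We show that its minimizer satisfies $\|f\|_\infty<F_*$ for every $\mu$.

For $\mu\ge1$, (B.2) gives $\|f\|_\infty\le Kn/\sqrt m=o(1)$.

For $\mu\le1$, (B.1) gives $\|v\|=O(n^{-1/2})$, and Lemma B.3 handles $j\in N$. Put $\rho=\kappa m\mu^3$. Since $\|A_Sw_S\|\le Kn\mu^3\|\alpha\|$, (B.5) gives

$$\|\Gamma_\mu(\alpha)-\rho\alpha-by\|=o(\rho\|\alpha\|).$$

The inverse $\chi$ of $a\mapsto\Gamma_\mu(a)-\rho a$ is positive, decreasing, and $\rho^{-1}$-Lipschitz. Hence $\|\alpha-\chi(by)\|=o(\|\alpha\|)$. Since $y^T\alpha=0$ and both class proportions tend to $1/2$, we get $\chi(b)/\chi(-b)\to1$.

The number $a=\chi(0)$ lies between $\chi(b)$ and $\chi(-b)$, so $\|\alpha-a\mathbf 1\|=o(a\sqrt n)$. Consequently $f_j=\mu an(\delta_j+o(1))$ for $j\in S$. From $a<C$ and $\rho a\le1+\mu/a$, we obtain

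$$\mu a\le\min\{C\mu,\mu/\rho\}+m^{-1/2}\le\Big(\frac{C^2}{\kappa m}\Big)^{1/3}+m^{-1/2}.$$

Therefore $|f_j|\le(C/C_0)^{2/3}F_*+o(1)<F_*$, uniformly in $\mu$.

Thus the minimizer of $G_\mu^\emptyset$ has $\|u\|_\infty<u_*$. It is the unique central point with all features dormant, and Algorithm 2 records it. The Hessian of $G_\mu$ there is positive definite, because $F'(u_j)>0$ and $h_\mu''>0$. The implicit function theorem gives a smooth path, on which $|w_j|\le u_*\mu^2\to0$.

This path is open and closed in the set of central points. For $\mu\ge1$, an active feature would satisfy $u_jf_j\ge1/(21|f_j|)\ge c\sqrt m/n$. If $m/n^4\to\infty$, this contradicts (B.2). Every central path then starts on the dormant path and stays on it. □

*C.2. Proof of Theorem 4*

*Proof.* By Lemma B.5, we need only consider clean central points.

(i) Put $\mu_1=(1+\epsilon)^{1/3}F_*/(Cn\delta)$. For $\mu\le\mu_1$ we have

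$$\kappa\sigma\le\frac1{1+\epsilon},\qquad\nu=o(1),\qquad\|v\|\le C\mu\sqrt n=O(n^{-1/2}).$$

By Lemma B.3, $\theta$ is bounded and $\|A_Nw_N-\kappa\sigma\alpha/C\|=o(\sqrt n)$. Let $D=\mathbf 1^T\alpha/(Cn)\in(0,1)$. Then

$$\frac P{Cn}\ge\frac{\alpha^TA_Nw_N}{Cn}\ge\kappa\sigma D^2-o(1),$$

$$\frac Hn\ge1-\frac{\mathbf 1^TM}n=1-\sum_{j\in S}w_j\delta_j-\kappa\sigma D+o(1).$$

Substituting in (A.2), we find

$$(1-D)(1-\kappa\sigma D)\le\sum_{j\in S}w_j\delta_j+o(1).\tag{C.1}$$

Since $\|\mathbf 1-\alpha/C\|^2\le n(1-D)$, we also have

$$\Big|\frac{a_j^T\alpha}{Cn}-\delta_j\Big|\le K\sqrt{1-D}+o(1),\qquad j\in S.\tag{C.2}$$

Fix a sufficiently small constant $\gamma>0$. At $\mu=\mu_1$ we must have $1-D>\gamma$. Otherwise (C.2) would give $|f_j|>F_*$ for an index with $|\delta_j|=\delta$.

Moreover, $1-D=\gamma$ is impossible for $\mu\le\mu_1$. In that case (C.2) and (5) would give

$$|w_j|\le\frac1{4(a_j^T\alpha)^2}=o(1)\quad\text{whenever }\delta_j\ne0,$$

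which contradicts (C.1).

By continuity, $D<1-\gamma$ after the last visit of the path to $\mu_1$. By (A.2), its end points satisfy $H\le(1-\gamma)n$. On the other hand, $H(0,b)$ is at least twice the size of the smaller class, which is $(1-o(1))n$. Hence $w\ne0$.

(ii) Put $\omega=\min\{\log n,(C/C_0)^{1/3}\}$ and now let $\mu_1=\omega/(Cn)$. For $\mu\le\mu_1$ we have $\sigma\le KC_0/C=o(1)$. Since $C^2n\ge n^{2\epsilon_0}$, we also have $\nu\log(Cn/\nu)=o(1)$.

Because $0<\alpha_i<C$ and $y^T\alpha=0$,

$$CnR_n(\theta^*)\ge\alpha^T(\mathbf 1-Z\theta^*)=\mathbf 1^T\alpha-\sum_{j\in S}w_j^*a_j^T\alpha.$$

Combining this with (A.2), (B.3), and (5), we obtain

$$R_n(\theta)\le R_n(\theta^*)+o(1)+\frac1{Cn}\sum_{j\in S}|w_j^*|\min\Big\{\frac{F_*}\mu,\frac1{2|w_j|^{1/2}}\Big\}.\tag{C.3}$$

Fix $0<r\le\min\{\epsilon,\frac12\min_{j\in S}|w_j^*|\}$. For $\mu\in(\beta\mu_1,\mu_1]$, the last term of (C.3) is $O(1/\omega)$, so $\|\theta-\theta^*\|<r$ by Lemma B.1(d). On the sphere $\|\theta-\theta^*\|=r$, that term is $O(1/(Cn))$ for every $\mu\le\mu_1$. Hence no clean central point with $\mu\le\mu_1$ lies on the sphere, and every central path stays inside it after its last visit to $\mu_1$.

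For Algorithm 2, take the point recorded at $\mu\in(\beta\mu_1,\mu_1]$. By (B.1), (B.3), and (C.3),

$$G_\mu\le\sum_{j\in S}|w_j|^{1/2}+K\mu\|f_N\|^2+CH\le Cn\big(R_n(\theta^*)+o(1)\big).$$

Outputs have $\hat w_N=0$, so Lemma C.1 gives $R_n(\hat\theta)\le R_n(\theta^*)+o(1)$. Thus $\|\hat\theta-\theta^*\|<r$. In both cases the choice of $r$ makes every relevant weight nonzero. □

*C.3. Proof of Theorem 5*

*Proof.* (i) Put $\omega=(C/C_1)^{1/2}$ and $\mu_2=\omega/(C\sqrt{nL})$. At $\mu_2$ we have $\sigma=1/\omega$ and $\nu=nL/(m\omega^3)$. Hence $\mu_2<1$ and $\nu\log(Cn/\nu)=o(1)$.

Consider any central point with $\mu\in(\beta\mu_2,\mu_2]$. Since $\|f\|_\infty\le F_*$, Lemma B.1(c) gives

$$\mathbf 1^T\alpha\le K\sqrt{n/L}\,/\mu=O(Cn/\omega).$$

By (A.2) and (5), $H=o(n)$ and $G_\mu\le2P+CH=o(Cn)$.

By (B.3), deleting the dormant weights changes $H$ by $o(n)$. Lemma B.1(b) then shows that more than $c_0n/L$ irrelevant features are active. Every central path contains such a point. Algorithm 2 records one, so its outputs have $H=o(n)$ by Lemma C.1, and Lemma B.1(b) applies to them as well.

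(ii) Let $B$ consist of $2n$ fixed columns of $A_N$. With probability tending to one, its least singular value is at least $c\sqrt n$. The weights $B^T(BB^T)^{-1}\mathbf 1$ with $b=0$ then have $H=0$ and norm at most $K$. By Hölder's inequality, $\min\phi\le Kn^{3/4}$.

By Lemma B.1(b), a classifier with at most $c_0n/L$ irrelevant features has $\phi\ge c_0Cn$. This exceeds $Kn^{3/4}$ when $K_0$ is large. □

## References

[1] L. Yao, X. Zhang, D.-H. Li, F. Zeng, and H. Chen, "An interior point method for $L_{1/2}$-SVM and application to feature selection in classification," *Journal of Applied Mathematics*, Article ID 942520, 2014.

[2] D. Ge, X. Jiang, and Y. Ye, "A note on the complexity of $L_p$ minimization," *Mathematical Programming*, vol. 129, 2011.

[3] W. Bian, X. Chen, and Y. Ye, "Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization," *Mathematical Programming*, vol. 149, 2015.

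[4] O. Hinder and Y. Ye, "Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints," arXiv:1807.00404.

[5] K. Knight and W. Fu, "Asymptotics for lasso-type estimators," *The Annals of Statistics*, vol. 28, 2000.

[6] J. Huang, J. L. Horowitz, and S. Ma, "Asymptotic properties of bridge estimators in sparse high-dimensional regression models," *The Annals of Statistics*, vol. 36, 2008.

[7] Z. Wang, H. Liu, and T. Zhang, "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *The Annals of Statistics*, vol. 42, 2014.

[8] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: a case for nonconvex regularization," *The Annals of Statistics*, vol. 45, 2017.

[9] X. Zhang, Y. Wu, L. Wang, and R. Li, "Variable selection for support vector machines in moderately high dimensions," *Journal of the Royal Statistical Society B*, vol. 78, 2016.

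[10] B. Peng, L. Wang, and Y. Wu, "An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension," *Journal of Machine Learning Research*, vol. 17, 2016.

[11] H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky, and C. Jutten, "Sparse recovery using smoothed $\ell^0$ (SL0): convergence analysis," preprint, 2010.

[12] K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511.

[13] D. Kobak, J. Lomond, and B. Sanchez, "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization," *Journal of Machine Learning Research*, vol. 21, 2020.

[14] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proceedings of the National Academy of Sciences*, vol. 110, 2013.

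[15] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM Journal on Scientific Computing*, vol. 32, 2010.

[16] H. Amann, "A note on degree theory for gradient mappings," *Proceedings of the American Mathematical Society*, vol. 85, 1982.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.
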